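# Fixed-Time Twins: Sharp Problem-Independent Reductions for Parallel Optimization with Random Compute Times and Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study parallel optimization with $n$ workers whose compute times are heterogeneous and random. The workers share one oracle. Job durations are independent of each other and of the data, with known but otherwise arbitrary distributions. Cancellation and communication are free. We show that this regime reduces to the regime of fixed compute times, for all problems at once.

Every such cluster has an explicit *twin*, made of at most $4n+1$ workers with fixed times, that reproduces any algorithm with a constant slowdown in expected time. Fixed-time lower bounds for randomized algorithms therefore carry over to random times. Conversely, the random cluster runs the twin's algorithms with slowdown $O(1)$ for minibatch methods, $O(\log^* n)$ for round-based methods and $O(\log n/\log\log n)$ for arbitrary asynchronous methods. It also runs any algorithm designed for the workers' median times with slowdown $O(\log^* n)$, however heavy the tails are.

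All of these orders are optimal in the worst case over clusters and problems. No other choice of fixed-time cluster improves the factor $\log n/\log\log n$.

## 1 Introduction

Our starting point is the stochastic optimization problem

$$\min_{x\in\mathbb R^d}\ f(x):=\mathbb E_{\xi}[f(x;\xi)].\tag{1}$$

Here $f$ is $L$-smooth, $f(0)-\inf f\le\Delta$, and $n$ workers compute unbiased stochastic gradients with variance at most $\sigma^2$. The goal is a point with $\mathbb E\|\nabla f(x)\|^2\le\varepsilon$, and the cost is wall-clock time.

### 1.1 Rennala SGD

Suppose that worker $i$ always needs $\tau_i$ seconds per gradient, with $\tau_1\le\dots\le\tau_n$. Tyurin and Richtárik (2023) showed that the optimal time of zero-respecting methods is of order

$$\frac{L\Delta}{\varepsilon}\,\min_{m\in[n]}\Big(\sum_{i\le m}\frac1{\tau_i}\Big)^{-1}\Big(\frac{\sigma^2}{\varepsilon}+m\Big),$$

and that their Rennala SGD attains it. A large theory has since been developed in this fixed-time model.

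### 1.2 MindFlayer SGD

Maranjyan, Shaikh Omar and Richtárik (2025) observed that Rennala SGD can be arbitrarily slow once compute times are random. Their MindFlayer SGD restarts any computation that exceeds a time limit. They proved an upper bound on its running time for (1), and argued that the algorithms of the fixed-time theory need to be reconsidered.

This raises a question about the whole subject. Must every upper and lower bound be proved again under random times? How much can randomness change the complexity of a problem? We answer both questions for workers that share an oracle.

## 2 Problem Setup and Contributions

We use the time model of Maranjyan et al. (2025). A job on worker $i$ takes

$$X_i=\tau_i+\eta_i$$

seconds, where $\tau_i>0$ is a constant and $\eta_i\in[0,\infty]$ is drawn afresh for each job. Let $F_i(t)=\mathbb P(X_i\le t)$, and let $\mu_i=\inf\{t:F_i(t)\ge1/2\}\in(0,\infty]$ be the median. A *cluster* is a list $\mathcal C=(F_1,\dots,F_n)$ in which some $F_i$ is not identically zero. It is *fixed* if every $X_i$ is a constant.

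Throughout, the distributions are known, durations are independent of the data, all workers query the same oracle, and cancellation and communication are free (Assumption 5.2). We impose no moment condition. Our contributions are as follows.

- **Lower bounds transfer.** In Section 5 we construct a fixed cluster $\widehat{\mathcal C}$ that depends only on $\mathcal C$. It runs every algorithm for $\mathcal C$ with constant slowdown.
- **Algorithms transfer.** We also bound the slowdown in the opposite direction. Whenever minibatching is optimal for a problem under fixed times, it remains optimal under random times. As an illustration, MindFlayer SGD with suitable time limits is optimal among zero-respecting methods for (1).
- **Medians suffice for design.** In Section 6 we show that any algorithm for the fixed times $\mu_1,\dots,\mu_n$ runs on $\mathcal C$ with slowdown $O(\log^*n)$.
- **The losses are unavoidable.** In Section 7 we prove matching worst-case lower bounds.

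| Designed for | Run on | Algorithms | Worst-case slowdown in expected time |
|---|---|---|---|
| random cluster | twin | all | at most $180$ |
| twin | random cluster | minibatch | at most $40$ |
| twin | random cluster | round-based | $\Theta(\log^*n)$ |
| twin | random cluster | all | $\Theta(\log n/\log\log n)$ |
| median times | random cluster | all | $\Theta(\log^*n)$ |

Here $\log^*b$ is the least $j$ with $z_j\ge b$, where $z_0=1$ and $z_{j+1}=2^{z_j}$. It is at most $5$ for $b\le2^{65536}$. Asymptotic statements assume $n\ge16$.

## 3 Related Work

**Time complexity.** Fixed-time bounds have been developed separately for convex problems (Tyurin and Richtárik, 2023), heavy-tailed gradient noise (Wu and Luo, 2026), variance reduction (Tovmasyan et al., 2026) and non-Euclidean geometry (Sokolov et al., 2026). Tyurin (2025) allows speeds to be arbitrary functions of time. In that model a restart does not redraw the duration of a job, so it does not capture the effect studied here.

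The closest lower bound under random times is Theorem 3.3 of Begunov and Tyurin (2026). It concerns problem (1), sub-exponential times with suitably small fluctuations, and zero-respecting methods that never stop a computation. Our reduction covers every shared-oracle problem, every distribution and methods that restart.

**Restarts and scheduling.** The ratio $\theta/F(\theta)$ comes from the restart theory of Luby, Sinclair and Zuckerman (1993). Luby and Ertel (1994) studied parallel restarts for a single task. Kedem, Palem and Spirakis (1990) simulate parallel programs on identical processors that may fail. Malewicz (2005) and Crutchfield et al. (2008) schedule a given task graph on unreliable unit-time machines. We know of no earlier two-sided comparison of arbitrary random clusters with fixed ones.

**Borrowed techniques.** Several ingredients of our proofs have known origins.

- Concentrating trials on the unfinished jobs, in phases, is used by Crutchfield et al. (2008).
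- The tower recursions behind our $\log^*$ bounds are familiar from parallel load balancing (Gil, Matias and Vishkin, 1991; MacKenzie, 1992).
- Random delays for smoothing load are due to Leighton, Maggs and Rao (1994).
- Grouping time scales with a growing ratio to gain a $\log\log$ factor appears in Li (2017).
- Our hard optimization instances are those of Arjevani et al. (2023) and, in the convex case, a version of those of Woodworth et al. (2018) and Tyurin and Richtárik (2023).

## 4 Motivation and Single Device Case

A worker that makes one attempt every $\theta$ seconds produces $F_i(\theta)/\theta$ answers per second. Define

$$\rho_i(t)=\sup_{0<\theta\le t}\frac{F_i(\theta)}{\theta},\qquad \rho(t)=\sum_{i=1}^n\rho_i(t),\qquad H(b)=\min\{t:\ t\rho(t)\ge b\}.\tag{2}$$

So $\rho(t)$ is the throughput available from jobs no longer than $t$, and $H(b)$ is the time scale for collecting $b$ answers. The functions $\rho_i$ are bounded, nondecreasing and right-continuous, and the supremum is attained. For a fixed cluster, $\rho(t)=\sum_{\tau_i\le t}1/\tau_i$.

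For one device, $H(1)=\min_\theta\theta/F_1(\theta)$. This is the quantity that Maranjyan et al. (2025) minimize to choose their time limit. It is tempting to replace each worker by a fixed worker with this time, or with its median time. Three effects complicate the picture when $n>1$.

1. **Luck creates speed.** Let $X_i=1/n+\mathrm{Exp}(1)$ for all $i$. Then $H(b)=\Theta(b/n)$ for $b\ge1$, as for a single worker with time $1/n$. No cluster of $n$ equal fixed workers matches this at both $b=1$ and $b=n$.
2. **Failures are not known in advance.** Let $X_i$ be $1$ or $\infty$ with equal probability. The cluster quickly returns $n$ answers to one query. To answer $n$ different queries, it must discover which attempts failed and reassign them.
3. **Time limits compete.** A worker can use short limits to lower latency or long limits to raise throughput. It cannot do both at once.

The first effect dictates how the twin is built. The second produces the factor $\log^*n$, and the third produces the factor $\log n/\log\log n$.

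## 5 The Fixed-Time Twin

Set

$$t_0=H(1),\qquad r_k=2^k/t_0 .$$

Let $K$ be the largest $k\ge0$ with $2r_k\le\rho(\infty)$, or $K=0$ if there is none. Put

$$t_k=\min\{t:\rho(t)\ge r_k\}\ \ (1\le k\le K),\qquad t_{K+1}=\infty,\qquad m_k=\lceil r_kt_k\rceil\ \ (0\le k\le K).$$

The **twin** $\widehat{\mathcal C}$ consists of pools $0,\dots,K$ and one spare worker. Pool $k$ has $m_k$ workers with fixed time $t_k$. The spare has fixed time $t_0$. We write $\widehat\rho$ and $\widehat H$ for the functions (2) of the twin.

**Lemma 5.1** (Proof in Appendix B). *For all $i\in[n]$ and $0\le k\le K$:*

*(a) $\rho(t_0-)\le1/t_0$, $\ \rho_i(\infty)\le1/t_0$, $\ \rho(t_k)\ge r_k$ and $\rho(t_{k+1}-)\le4r_k$.*

*(b) $t_0\le t_1\le\dots\le t_K\le nt_0$ and $2^k\le m_k\le\min\{n,2r_kt_k\}$. The twin has at most $4n+1$ workers.*

*(c) $H(b)/4\le\widehat H(b)\le4H(b)$ for all $b\ge1$.*

Part (c) matches the times for single batches. This is far from a simulation, because an algorithm may overlap jobs of many lengths and cancel them adaptively. The twin cannot compute every query when it is issued, since most may be cancelled. It also cannot wait until the answer is due, since that destroys parallelism.

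Algorithm 1 starts each unusually short job at a random point of its life. This gives the requests to each pool a bounded intensity, whatever the simulated algorithm does.

> **Algorithm 1: running an algorithm $A$ for $\mathcal C$ on the twin**
>
> 1. Run $A$ on a virtual clock that advances one unit every $160$ real seconds.
> 2. When $A$ starts a job on worker $i$, draw its virtual duration $X\sim F_i$. Call the job *lucky* if $X<\mu_i$, and *ordinary* otherwise.
> 3. A lucky job *rings* at age $UX$, where $U\sim\mathrm{Unif}[1/4,1/2]$, unless it has been cancelled. It has *class $k$* if $t_k\le X<t_{k+1}$.
> 4. At virtual time $\ell t_k/4$, for $\ell=1,2,\dots$, send the following queries to pool $k$:
>    - those of the first $32m_k$ class-$k$ jobs that rang in $((\ell-1)t_k/4,\ \ell t_k/4]$;
>    - for each worker with $\mu_i\in[t_k,t_{k+1})$ that has a turn at $\ell$, that of its running ordinary job, if not yet sent. (Turns are periodic; see Appendix C.)
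> 5. When an uncancelled job reaches age $X$, give its answer to $A$. If its query was never sent, first freeze the virtual clock while the spare computes it.
> 6. Return the output of $A$.

### 5.1 Theoretical Analysis

**Assumption 5.2.** All workers query the same oracle, which is a Markov kernel from queries to answers. Different jobs use independent oracle randomness. Each duration is a fresh draw, independent of the past, the query and the answer. An algorithm knows the $F_i$, may be randomized, and observes the clock and all completed jobs. At any time it may start a job on an idle worker, cancel a job, or stop with an output. It takes finitely many actions in bounded time. Only jobs consume time.

A *problem* $P$ is a family of oracles, together with a set of acceptable output distributions for each oracle. It may also confine queries and outputs to a set that is determined by the answers received and grows with them. An example is the *zero-respecting* rule, which allows only coordinates that were nonzero in some answer. Define

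$$\mathsf T(P,\mathcal C)=\inf_{A\text{ solving }P}\ \sup_{\text{oracles of }P}\ \mathbb E[\text{running time of }A\text{ on }\mathcal C].$$

An algorithm is *round-based* if it repeatedly chooses a finite list of queries and obtains one answer to each before the next round starts. Its lists and its output depend only on earlier answers and internal randomness. It is a *minibatch* algorithm if the queries in each list are equal. Within a round, jobs may be assigned to workers in any way, as in Rennala SGD. Restricting the infimum to these classes defines $\mathsf T_{\rm rd}$ and $\mathsf T_{\rm mb}$.

A *host* cluster *simulates* a *guest* cluster with slowdown $a$ if every algorithm $A$ for the guest can be turned into an algorithm $A'$ for the host such that, for every oracle:

- $A'$ has the same output distribution as $A$;
- the expected running time of $A'$ is at most $a$ times that of $A$;
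- $A'$ asks only queries issued by an internal copy of $A$, and gives that copy only real answers.

The last condition preserves restrictions such as the zero-respecting rule.

#### 5.1.1 Simulation Theory

**Theorem 5.3** (Proof in Appendix C). *Under Assumption 5.2, the twin simulates $\mathcal C$ with slowdown $180$ and never cancels a job. Hence, for every problem $P$,*

$$\mathsf T(P,\mathcal C)\ \ge\ \tfrac1{180}\,\mathsf T(P,\widehat{\mathcal C}).$$

Thus no combination of restarts, replication and asynchrony lets the random cluster beat its twin by more than a constant factor.

**Theorem 5.4** (Proof in Appendix D). *Under Assumption 5.2, the following hold with universal constants for every cluster $\mathcal C$ and problem $P$.*

*(a) $\mathsf T_{\rm mb}(P,\mathcal C)\le40\,\mathsf T_{\rm mb}(P,\widehat{\mathcal C})$.*

*(b) $\mathsf T_{\rm rd}(P,\mathcal C)\le O(\log^*n)\,\mathsf T_{\rm rd}(P,\widehat{\mathcal C})$.*

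*(c) $\mathcal C$ simulates its twin with slowdown $O(\log n/\log\log n)$. Hence*

$$\tfrac1{180}\,\mathsf T(P,\widehat{\mathcal C})\ \le\ \mathsf T(P,\mathcal C)\ \le\ O\Big(\frac{\log n}{\log\log n}\Big)\,\mathsf T(P,\widehat{\mathcal C}).$$

Neither theorem uses smoothness, convexity or a noise assumption. They apply to zeroth-order, higher-order and finite-sum oracles, including problems whose fixed-time complexity is still unknown.

#### 5.1.2 Time Complexity

Theorems 5.3 and 5.4(a) together give a transfer principle that loses only a constant.

**Corollary 5.5.** *Under Assumption 5.2, suppose that $\mathsf T_{\rm mb}(P,\mathcal D)\le g\,\mathsf T(P,\mathcal D)$ for every fixed cluster $\mathcal D$ with at most $4n+1$ workers. Then every cluster $\mathcal C$ with $n$ workers satisfies*

$$\mathsf T_{\rm mb}(P,\mathcal C)\ \le\ 40g\,\mathsf T(P,\widehat{\mathcal C})\ \le\ 7200g\,\mathsf T(P,\mathcal C).$$

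In particular, if stale information gives only a constant advantage under fixed times, the same is true under random times with restarts. Here are two explicit cases.

**Corollary 5.6** (Proof in Appendix E). *Under Assumption 5.2, consider randomized zero-respecting algorithms in unrestricted dimension. There is a universal $c>0$ such that the following hold for every cluster.*

*(a) For problem (1) with $\varepsilon\le cL\Delta$,*

$$\mathsf T=\Theta\Big(\frac{L\Delta}{\varepsilon}\,H\big(\max\{1,\sigma^2/\varepsilon\}\big)\Big).$$

*MindFlayer SGD attains this order with suitable time limits.*

*(b) For minimizing a convex $L$-smooth function over the ball $\|x\|\le R$ to expected error $\varepsilon\le cLR^2$, with gradient variance at most $\sigma^2$,*

$$\mathsf T=\Theta\bigg(\sqrt{\frac{LR^2}{\varepsilon}}\ H\Big(1+\frac{\sigma^2R}{\sqrt L\,\varepsilon^{3/2}}\Big)\bigg).$$

## 6 A Practical Version Using Medians

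The twin depends on the full distributions. One can also design for a simpler fixed cluster. Let $\mathcal M$ have one worker with fixed time $\mu_i$ for each finite median $\mu_i$.

**Theorem 6.1** (Proof in Appendix D). *Under Assumption 5.2, suppose that some median is finite. Then $\mathcal C$ simulates $\mathcal M$ with slowdown $O(\log^*n)$.*

*If also $\mu_i\le q\tau_i$ for all $i$, and $\mathcal C_0$ is the fixed cluster with times $\tau_1,\dots,\tau_n$, then every problem satisfies*

$$\mathsf T(P,\mathcal C_0)\ \le\ \mathsf T(P,\mathcal C)\ \le\ O(q\log^*n)\,\mathsf T(P,\mathcal C_0).$$

Maranjyan et al. (2025) experiment with $\tau_i=\sqrt i$ and $\eta_i\sim\mathrm{lognormal}(0,s)$. There $q\le2$ for every $s$. So in that setting the random delays increase the complexity of any problem by at most a factor $O(\log^*n)$, uniformly in $s$. Every fixed-time method, including a fully asynchronous one, can be run within this factor by changing only how its jobs are scheduled.

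## 7 Comparing to Fixed Compute Times

The growing factors above reflect real differences between the two models.

**Theorem 7.1** (Proof in Appendix F). *Let each of $n$ workers take time $1$ or $\infty$ with equal probability. For all large $n$ and every integer $N\ge1$ there is a problem $P$ with*

$$\mathsf T_{\rm rd}(P,\mathcal M)\le N,\qquad \mathsf T_{\rm rd}(P,\widehat{\mathcal C})\le16N,\qquad \mathsf T(P,\mathcal C)=\Omega(N\log^*n).$$

The problem is a lookup task designed for this purpose. It shows that the factor $\log^*n$ in Theorems 5.4(b) and 6.1 cannot be lowered. The next theorem rules out a better twin.

**Theorem 7.2** (Proof in Appendix F). *For all large $n$ there are a cluster $\mathcal C$ of $n$ identical workers and a finite family of problems with the following property. If $\mathcal D$ is a fixed cluster of any size and $\alpha,\beta>0$ satisfy*

$$\alpha\,\mathsf T(P,\mathcal D)\le\mathsf T(P,\mathcal C)\le\beta\,\mathsf T(P,\mathcal D)$$

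*for all $P$ in the family, then $\beta/\alpha=\Omega(\log n/\log\log n)$.*

*The family can consist of zero-respecting versions of (1) with different parameters, together with the task of solving all of them on one cluster. There is also such a family with no restriction on the algorithms.*

Taking $\mathcal D=\widehat{\mathcal C}$ and $\alpha=1/180$ shows that Theorem 5.4(c) is tight. The separating task is to train several models whose gradient noise levels differ widely. A fixed cluster trains them all in about the time needed for the hardest one. The random cluster needs a different time limit for each model, so the costs add up.

## 8 Conclusion and Future Work

With a shared oracle, known independent durations and free restarts, random compute times reduce to fixed ones. Lower bounds and minibatch methods transfer with a constant loss. For more general methods we determined the order of the worst-case loss.

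Our results do not cover workers with different data, durations that depend on the sample, unknown distributions or communication costs. Whether a comparable reduction exists in those settings is left open.

## A Table of Notations

| Notation | Meaning |
|---|---|
| $F_i,\ \mu_i$ | Distribution function and median of a job's duration on worker $i$ |
| $\rho_{\mathcal S}(t)$ | $\sum_{i\in\mathcal S}\rho_i(t)$ for a set $\mathcal S$ of workers |
| $\rho(t-)$ | Left limit of $\rho$, with $\rho(\infty-)=\rho(\infty)$ |
| $H_{\mathcal D},\ \rho_{\mathcal D}$ | The functions (2) for a cluster $\mathcal D$ |
| $t_k,\ m_k,\ r_k$ | Job time, size and nominal throughput of pool $k$ |
| $T$ | Stopping time of an algorithm, in virtual time if it is being simulated |

## B Proof of Lemma 5.1

Since $F_i\le1$, for every $t>0$ we have

$$\rho_i(\infty)\le\max\{\rho_i(t-),1/t\},\qquad\text{and hence}\qquad\rho(\infty)\le\rho(t-)+n/t.\tag{3}$$

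**(a)** The definition of $t_0$ gives $\rho(t_0-)\le1/t_0\le\rho(t_0)$. By (3), $\rho_i(\infty)\le1/t_0$. For $1\le k\le K$, the time $t_k$ is finite, $t_k\ge t_0$, and $\rho(t_k-)\le r_k\le\rho(t_k)$. Finally, $\rho(\infty)<4r_K$ by the choice of $K$.

**(b)** For $1\le k\le K$, inequality (3) gives $2r_k\le\rho(\infty)\le r_k+n/t_k$. Thus $2^k\le r_kt_k\le n$, which also holds for $k=0$. The bounds on $t_k$ and $m_k$ follow. The numbers $r_kt_k$ at least double with $k$, so $\sum_km_k\le4r_Kt_K\le4n$.

**(c)** For $t\in[t_k,t_{k+1})$, both $\rho(t)$ and $\widehat\rho(t)=r_0+\sum_{j\le k}m_j/t_j$ lie in $[r_k,4r_k]$. So the two functions are within a factor $4$ on $[t_0,\infty)$. For $b\ge1$, both $H(b)$ and $\widehat H(b)$ are at least $t_0$. At $t=4H(b)$ we therefore have $t\widehat\rho(t)\ge H(b)\rho(H(b))\ge b$. The reverse bound is symmetric. ∎

## C Proof of Theorem 5.3

In Algorithm 1, each virtual job has a duration with the correct distribution. Each completed job receives its own oracle answer, which is revealed only at its virtual completion time. No scheduling decision uses an unrevealed answer. Hence the virtual run of $A$ has the same distribution as a real run on $\mathcal C$.

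Let $T$ be its virtual stopping time, and assume $\mathbb ET<\infty$. Call a job computed by the spare a *miss*.

Put $\delta_k=t_k/4$. A virtual interval of length $\delta_k$ lasts at least $40t_k$ real seconds. So if at most $40m_k$ queries are sent to pool $k$ at each time $\ell\delta_k$, they are answered by time $(\ell+1)\delta_k$. We check that this capacity is respected and that all answers from the pools arrive on time. The real running time is then

$$160\,T+t_0\cdot\#\{\text{misses}\}.\tag{4}$$

**Step 1 (Ordinary jobs).** Consider the workers with $\mu_i\in[t_k,t_{k+1})$. Let $d_i$ be the power of two with $\mu_i/t_k\le d_i<2\mu_i/t_k$. Since $\rho_i(\mu_i)\ge1/(2\mu_i)$, Lemma 5.1 gives

$$\sum_i\frac1{d_i}\le t_k\sum_i\frac1{\mu_i}\le2t_k\,\rho(t_{k+1}-)\le8m_k.$$

We give each of these workers a residue class modulo $d_i$, its *turns*, so that every integer lies in at most $8m_k$ classes. To do so, process the workers in order of increasing $d_i$. When worker $i$ is reached, the number of classes covering an integer is periodic with period $d_i$, and its average is below $8m_k$. Some residue therefore has room.

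An ordinary job on worker $i$ meets a turn by age $d_i\delta_k<\mu_i/2$. Its answer is ready at most $\delta_k\le\mu_i/4$ later, which is before the job completes.

If $\mu_i=\infty$, ordinary jobs on worker $i$ never complete. The only remaining workers have $\mu_i<t_0$. The number of ordinary jobs they complete is at most

$$T\sum_{\mu_i<t_0}\frac1{\mu_i}\le2T\rho(t_0-)\le\frac{2T}{t_0}.\tag{5}$$

**Step 2 (Rings have bounded intensity).** Give class $-1$ to lucky jobs with $X<t_0$. Set $W=UX$ for a lucky job and $W=\infty$ for an ordinary job. Fix a worker $i$ and a class $k\ge-1$. On the event that the job is lucky and has class $k$, the variable $W$ has a density $g_{ik}$, and

$$g_{ik}(w)\le\mathbb E\Big[\frac4X\,\mathbf 1\{2w\le X\le4w,\ X<t_{k+1}\}\Big]\le\frac2w\,\mathbb P(X\le4w,\ X<t_{k+1})\le8\rho_i(t_{k+1}-).$$

The last step uses $F_i(\theta)\le\theta\rho_i(t_{k+1}-)$ for all $\theta<t_{k+1}$.

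Let $\mathcal G_u$ be generated by the history of $A$ up to virtual time $u$, the rings up to $u$, and the durations of the jobs that have rung. Then $T$ is a stopping time of this filtration.

Consider a running job of age $w$ that has not rung. If $w\ge\mu_i/2$, it can no longer ring. If $w<\mu_i/2$, then $W>w$ implies $X>w$, so the only information about its pair $(X,W)$ is that $W>w$. This event has probability at least $\mathbb P(X\ge\mu_i)\ge1/2$. The job's hazard rate for a class-$k$ ring is therefore

$$\frac{g_{ik}(w)}{\mathbb P(W>w)}\le16\rho_i(t_{k+1}-).$$

Each worker runs at most one job at a time. So the process counting class-$k$ rings has $\mathcal G$-intensity at most $16\rho(t_{k+1}-)$. By Lemma 5.1, this is at most $64r_k$ for $k\ge0$, and at most $16/t_0$ for $k=-1$.

We use two standard facts about a counting process $Y$ with intensity at most $\Lambda$ (Brémaud, 1981):

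$$\mathbb EY(T)\le\Lambda\,\mathbb ET,\qquad\mathbb E\big[e^{Y(u+\delta)-Y(u)}\mid\mathcal G_u\big]\le e^{(e-1)\Lambda\delta}.$$

By the first, class $-1$ causes at most $16\,\mathbb ET/t_0$ misses in expectation.

**Step 3 (Overflow is summable over the pools).** For $k\ge0$, let $Y_{k\ell}$ be the number of class-$k$ rings in $((\ell-1)\delta_k,\ell\delta_k]$. The first $32m_k$ of these jobs are sent to the pool. Together with Step 1, this respects the capacity $40m_k$. Each is answered within $2\delta_k\le X/2$ of its ring, hence on time.

The other jobs may be misses. Using $\max\{y,0\}\le e^y$ and $16(e-1)\le28$,

$$\mathbb E\big[(Y_{k\ell}-32m_k)_+\mid\mathcal G_{(\ell-1)\delta_k}\big]\le e^{28m_k-32m_k}\le e^{-4\cdot2^k}.$$

A class-$k$ job almost surely rings at an age greater than $\delta_k$, so $Y_{k1}=0$. An interval with $\ell\ge2$ matters only if $T>(\ell-1)\delta_k$. This event belongs to $\mathcal G_{(\ell-1)\delta_k}$, and it holds for at most $T/\delta_k\le4T/t_0$ values of $\ell\ge2$. The expected total overflow is thus at most

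$$\frac{4\,\mathbb ET}{t_0}\sum_{k\ge0}e^{-4\cdot2^k}\le\frac{\mathbb ET}{t_0}.$$

**Step 4 (Total time).** By (5) and Steps 2 and 3, the expected number of misses is at most $19\,\mathbb ET/t_0$. By (4), the expected real time is at most $179\,\mathbb ET$. ∎

## D Proofs of Theorems 5.4 and 6.1

### D.1 Completing a batch

**Lemma D.1.** *Let $\mathcal S$ be a set of workers with $\rho_{\mathcal S}(\theta)\ge v>0$, and let $b\ge1$ be an integer.*

*(i) These workers can obtain $b$ independent answers to one query in expected time at most $8b/v+2\theta$.*

*(ii) Within time $21b/v+(1+\log^*b)\theta$, they can answer any list of at most $b$ queries with probability at least $1-e^{-\sqrt b}$.*

*Proof.* Let $\theta_i\le\theta$ attain $\rho_i(\theta)$. A *trial* on worker $i$ is a job with time limit $\theta_i$. Its *mass* is its success probability $F_i(\theta_i)$. Given $M>0$, let worker $i$ make $\lceil M/(v\theta_i)\rceil$ trials. These trials are independent, have total mass at least $M$, and end within time $M/v+\theta$. We call them a *phase of mass $M$*. Answers are always selected using durations only, so their distribution is unchanged.

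**(i)** In a phase of mass $4b$, the number $Y$ of successes has $\operatorname{Var}Y\le\mathbb EY$. Chebyshev's inequality gives $\mathbb P(Y<b)\le16/(9\,\mathbb EY)<1/2$. Repeat the phase until it succeeds.

**(ii)** Suppose that $u$ queries are open before a phase of mass $M>u$. Assign trials to each query in turn until its mass reaches $M/u-1$. Each trial has mass at most $1$, so each query uses mass at most $M/u$ and the trials do not run out. The queries then stay open independently, each with probability at most $e^{1-M/u}$.

Put $y_j=b/(2^jz_j)$, and let $j_*$ be the least index with $y_{j_*}\le\sqrt b$. Then $j_*\le\log^*b$. Run phases $j=0,\dots,j_*-1$ with masses $7b2^{-j}$, followed by one phase of mass $7b$. The masses sum to at most $21b$, which gives the time bound.

We show that, with high probability, $u\le\max\{y_j,\sqrt b\}$ before phase $j$. This holds for $j=0$. Suppose that it holds for some $j<j_*$. Then $M/u\ge7z_j$, so the number $Y$ of queries left open has $\mathbb EY\le y_je^{-6z_j}$. With $y=\max\{y_{j+1},\sqrt b\}$,

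$$\frac{\mathbb EY}{y}\le2\,(2e^{-6})^{z_j}\le4e^{-6}.$$

The Chernoff bound gives $\mathbb P(Y\ge y)\le(e\,\mathbb EY/y)^y\le e^{-3\sqrt b}$.

If $u\le\sqrt b$ before the last phase, that phase leaves a query open with probability at most $\sqrt b\,e^{-6\sqrt b}\le e^{-3\sqrt b}$. There are $j_*+1\le b\le e^{2\sqrt b}$ phases, so a union bound completes the proof. ∎

### D.2 Proof of Theorem 5.4(a) and (b)

In a window of length $t$, the twin can start and finish at most $t\widehat\rho(t)$ jobs. So a round with $b$ queries takes it at least $\widehat H(b)\ge H(b)/4$ seconds. It suffices to bound the expected time of the same round on $\mathcal C$. We apply Lemma D.1 to all workers, with $\theta=H(b)$ and $v=b/H(b)$.

For equal queries, part (i) gives expected time at most $10H(b)$. This proves (a).

For arbitrary queries and $b\le n$, repeating the procedure of part (ii) gives expected time at most $2(22+\log^*n)H(b)$. For $b>n$, split the list into at most $2b/n$ lists of size at most $n$. By (3), $H(n)\le2n/\rho(\infty)$. Also $H(b)\ge b/\rho(\infty)$. Hence $(2b/n)H(n)\le4H(b)$, and the expected time is at most $8(22+\log^*n)H(b)$. This proves (b). ∎

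### D.3 Hosting an asynchronous algorithm

**Lemma D.2.** *Let $(t_k,r_k,m_k)_{k\le K}$ describe the twin of any cluster with at most $n$ workers. Let $\mathcal C$ be a cluster with $\rho(t_0)\ge1/(2t_0)$. Suppose that $s,\lambda\ge1$ and nonnegative numbers $v_{ik},\pi_{ik}$ satisfy*

$$v_{ik}\le\min\{\rho_i(\lambda t_k),\,1/t_0\},\qquad\sum_k\pi_{ik}\le1,\qquad\sum_i\pi_{ik}v_{ik}\ge r_k/s$$

*for all $i$ and $k$. Then $\mathcal C$ simulates that twin with slowdown $O(s+\lambda\log^*n)$.*

*Proof.* **Step 1 (Partitioning the workers).** Call pool $k$ *large* if $2^k\ge64s$. Independently assign worker $i$ to a reserve $\mathcal S_*$ with probability $1/2$, and to a set $\mathcal S_k$ with probability $\pi_{ik}/2$.

The sum $\sum_{i\in\mathcal S_k}v_{ik}$ has mean $M_k\ge r_k/(2s)$ and variance at most $M_k/t_0$. By Chebyshev's inequality, it is below $M_k/2$ with probability at most $4/(M_kt_0)\le8s/2^k$. Over the large pools, these probabilities sum to at most $1/4$.

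By symmetry, $\rho_{\mathcal S_*}(t_0)\ge\rho(t_0)/2$ with probability at least $1/2$. We can therefore fix disjoint sets with

$$\rho_{\mathcal S_*}(t_0)\ge\frac1{4t_0},\qquad\rho_{\mathcal S_k}(\lambda t_k)\ge\frac{r_k}{4s}\quad\text{for all large }k.$$

**Step 2 (The simulation).** Run the guest algorithm on a virtual clock that advances one unit every

$$a=336s+2(1+\log^*n)\lambda$$

real seconds. For a large pool $k$ and $\ell\ge1$, consider at virtual time $\ell t_k/2$ the running jobs of that pool that started in $[(\ell-1)t_k/2,\ \ell t_k/2)$. There are at most $m_k$ of them. Give their queries to $\mathcal S_k$, and apply Lemma D.1(ii) with $b=m_k$.

Since $m_k\le\min\{n,2r_kt_k\}$, this takes at most $at_k/2$ real seconds. It thus ends by virtual time $(\ell+1)t_k/2$, and none of these jobs is due earlier.

If a job is due and has no answer, call it a miss. Freeze the virtual clock and let the reserve compute it. By Lemma D.1(i), each miss costs at most $34t_0$ in conditional expectation. As in Appendix C, the virtual run has the correct distribution.

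**Step 3 (Counting misses).** By virtual time $T$, the number of jobs completed by the spare and by the pools that are not large is at most

$$T\Big(r_0+\sum_{2^k<64s}2r_k\Big)\le\frac{256\,sT}{t_0}.$$

Each large pool submits at most $2T/t_0$ lists. Given the past, a list causes at most $m_ke^{-\sqrt{m_k}}\le24/m_k\le24/2^k$ misses in expectation. Over the large pools, these bounds sum to less than $1$.

The expected real time is therefore at most $\big(a+34(256s+2)\big)\,\mathbb ET$. ∎

### D.4 Proof of Theorem 5.4(c)

Apply Lemma D.2 to the twin of $\mathcal C$, with

$$\lambda=\sqrt{\log_2n},\qquad s=2(1+\log_\lambda n),\qquad v_{ik}=\rho_i(\lambda t_k),\qquad\pi_{ik}=\frac{r_k}{s\,\rho(\lambda t_k)}.$$

By Lemma 5.1(a), the only condition left to check is $\sum_kr_k/\rho(\lambda t_k)\le s$.

Group the pools by the interval $[\lambda^jt_0,\lambda^{j+1}t_0)$ that contains $t_k$. Since $t_K\le nt_0$, there are at most $1+\log_\lambda n$ groups. Let $k'$ be the largest index in a group. Every $k$ in that group has $\rho(\lambda t_k)\ge\rho(t_{k'})\ge r_{k'}$. So the group contributes at most $\sum_{k\le k'}r_k/r_{k'}\le2$, as required.

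The slowdown is $O\big(\log n/\log\log n+\sqrt{\log n}\,\log^*n\big)=O(\log n/\log\log n)$. ∎

### D.5 Proof of Theorem 6.1

Let $(t_k,r_k,m_k)$ now describe the twin of $\mathcal M$. Then $t_0=\min_i\mu_i$, so $\mathcal C$ has $\rho(t_0)\ge1/(2t_0)$. Ignore the workers with infinite median.

In order of increasing $\mu_i$, place intervals $E_i$ of length $1/\mu_i$ end to end, starting at $0$. Since $\rho_{\mathcal M}(t_k)\ge r_k$, the intervals with $\mu_i\le t_k$ cover $(0,r_k]$. Put

$$v_{ik}=\frac{\mathbf 1\{\mu_i\le t_k\}}{2\mu_i},\qquad\pi_{ik}=\mu_i\,\big|E_i\cap(r_k/2,r_k]\big|.$$

Then $v_{ik}\le\min\{\rho_i(t_k),1/t_0\}$. The intervals $(r_k/2,r_k]$ are disjoint, so $\sum_k\pi_{ik}\le1$. Also $\sum_i\pi_{ik}v_{ik}=r_k/4$.

By Lemma D.2 with $s=4$ and $\lambda=1$, the cluster $\mathcal C$ simulates the twin of $\mathcal M$ with slowdown $O(\log^*n)$. By Theorem 5.3, that twin simulates $\mathcal M$ with constant slowdown. This proves the first claim.

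The cluster $\mathcal C_0$ simulates $\mathcal C$ with slowdown $1$: it draws $\eta_i$ itself and withholds each answer for that long. If $\mu_i\le q\tau_i$, then $\mathcal M$ simulates $\mathcal C_0$ with slowdown $q$. The second claim follows. ∎

## E Chain Problems and Proof of Corollary 5.6

Let $N,w\ge1$ be integers. A problem has *type $(N,w)$ with constant $\kappa\ge1$* if two conditions hold.

- **(E)** A minibatch algorithm solves it in at most $\kappa N$ rounds of size $w$.
- **(H)** There is a distribution over its oracles under which each job, on completion, is marked *good* by a fresh coin of bias at most $\kappa/w$. For every algorithm that solves the problem, with probability at least $1/2$ the run contains at least $N/\kappa$ good jobs whose time intervals do not overlap.

**Lemma E.1.** *Let an algorithm solve such a problem on any cluster. For $u>0$, let $Z(u)$ count its completed jobs of duration less than $u$. Under the distribution in (H),*

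$$\frac N{2\kappa}\le\frac{\mathbb ET}{u}+\frac\kappa w\,\mathbb EZ(u).\tag{6}$$

*For every fixed cluster $\mathcal D$ and every cluster $\mathcal C$,*

$$\mathsf T(P,\mathcal D)\ge\frac{NH_{\mathcal D}(w)}{4\kappa^2},\qquad\frac{NH(w)}{2880\kappa^2}\le\mathsf T(P,\mathcal C)\le10\kappa NH(w).\tag{7}$$

*Proof.* Among non-overlapping jobs, at most $T/u$ have duration at least $u$. The expected number of shorter good jobs is at most $(\kappa/w)\,\mathbb EZ(u)$. This proves (6).

On a fixed cluster, $Z(u)\le T\rho_{\mathcal D}(u)$. Taking $u=4\kappa\,\mathbb ET/N$ in (6) gives $u\rho_{\mathcal D}(u)\ge w/\kappa$. Hence $H_{\mathcal D}(w)\le\kappa u$, which is the first bound in (7).

The lower bound for $\mathcal C$ follows from Theorem 5.3 and Lemma 5.1(c). The upper bound follows from (E) and Lemma D.1(i). ∎

The next three problems have such a type with a universal constant $\kappa$.

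**A key problem, with unrestricted algorithms.** An instance consists of keys $c_1,\dots,c_N\in[0,1]$, with $c_0=0$. The query $(\ell,c)$ returns $c_\ell$ if $c=c_{\ell-1}$ and a coin of bias $1/w$ succeeds. Otherwise it returns nothing. The output must equal $c_N$ with probability at least $1/2$.

A round of size $w$ finds the next key with probability at least $1/2$. By Markov's inequality, $4N$ rounds suffice, which gives (E). Independent uniform keys almost surely cannot be guessed, which gives (H).

**Problem (1), with zero-respecting algorithms.** Let $S=\max\{1,\sigma^2/\varepsilon\}$. The type is $(\lceil L\Delta/\varepsilon\rceil,\lceil S\rceil)$. For (E), SGD with batch size $\lceil S\rceil$ needs at most $\lceil24L\Delta/\varepsilon\rceil$ rounds (Tyurin and Richtárik, 2023, Theorem 7.4).

For (H), we use the construction in Arjevani et al. (2023, proof of Theorem 1). For $\varepsilon\le cL\Delta$, it gives a valid instance in dimension $d=\Omega(L\Delta/\varepsilon)$ with two properties:

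- $\|\nabla f(x)\|^2\ge2\varepsilon$ whenever $x_d=0$.
- The oracle's randomness is a coin of bias $O(1/S)$. At a point supported on the first $j$ coordinates, the answer is supported on the first $j+1$ coordinates if the coin succeeds, and on the first $j$ otherwise.

By Markov's inequality, an acceptable output has $x_d\ne0$ with probability at least $1/2$. This requires $d$ successive good jobs, which proves (H).

**The convex problem, with zero-respecting algorithms.** Here $N=\lceil\sqrt{LR^2/\varepsilon}\,\rceil$ and $w=\lceil1+\sigma^2R/(\sqrt L\varepsilon^{3/2})\rceil$. After $N'$ rounds of size $w$, accelerated SGD has expected error $O(LR^2/N'^2+\sigma R/\sqrt{N'w})$ (Lan, 2012). This gives (E).

For (H), put $d=\lfloor\sqrt{LR^2/(16\varepsilon)}\rfloor$ and $G=LR/(4d^{3/2})$, and define

$$h(y)=\max_{j\le d}\Big\{Gy_j-\frac{2(j-1)G^2}L\Big\},\qquad f(x)=\min_y\Big\{h(y)+\frac L2\|y-x\|^2\Big\}.$$

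Then $f$ is convex, $L$-smooth and $G$-Lipschitz, and $h-G^2/(2L)\le f\le h$. Also $\nabla f(x)\in\partial h(y)$ at $y=x-\nabla f(x)/L$.

If $x$ is supported on the first $j<d$ coordinates, then $y_{j+1}\ge-G/L$ and $y_i\le0$ for $i>j+1$. So no piece of $h$ beyond $j+1$ is active at $y$, and $\nabla f(x)$ is supported on the first $j+1$ coordinates.

If $x_d=0$, comparison with the point $-R\mathbf 1/\sqrt d$ shows that the error is at least

$$\frac{GR}{\sqrt d}-\frac{2dG^2}{L}=\frac{LR^2}{8d^2}\ge2\varepsilon.$$

Use the oracle $(\xi/p)\nabla f(x)$, where $\xi\sim\mathrm{Bernoulli}(p)$ and $p=G^2/(G^2+\sigma^2)=O(1/w)$. Its variance is at most $\sigma^2$, and (H) follows as before.

**Proof of Corollary 5.6.** Both rates follow from (7), since $H(2b)\le2H(b)$.

It remains to treat MindFlayer SGD. For time limits $\theta_1\le\dots\le\theta_n$ with $\theta_i\ge\tau_i$, Maranjyan et al. (2025) bound its running time by

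$$\frac{8L\Delta}{\varepsilon}\min_{m\in[n]}\Big(\sum_{i\le m}\frac{F_i(\theta_i)}{\theta_i}\Big)^{-1}\Big(S+\sum_{i\le m}F_i(\theta_i)\Big).$$

Let $t=H(S)$. Give each worker with $\rho_i(t)>0$ a limit $\theta_i\le t$ that attains $\rho_i(t)$. Give the other workers limits above $t$, and let $m$ count the workers of the first kind. The first sum is $\rho(t)\ge S/t$, and the second is at most $t\rho(t)$. So the bound is at most $16(L\Delta/\varepsilon)H(S)$. ∎

## F Proofs for Section 7

### F.1 Proof of Theorem 7.1

An instance is an array $(a_{\ell j})\in[0,1]^{N\times n}$. Let $s_\ell$ be the sum of row $\ell$, and let $s_0=0$. The query $(\ell,j,s)$ returns $a_{\ell j}$ if $s=s_{\ell-1}$, and nothing otherwise. The output must equal $s_N$ almost surely.

The problem is solved by $N$ rounds of $n$ queries. A round takes time $1$ on $\mathcal M$. On the twin it takes at most $2\widehat H(n)\le8H(n)=16$.

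For the lower bound, draw the entries independently and uniformly. Almost surely, a row sum cannot be guessed before all entries of the row have been read. The rows must therefore be read one after another. Fix a row, reset the clock to the moment when it becomes accessible, and condition on the past. Let $u_r$ be the number of its unread entries at integer time $r$, so that $u_0=n$.

A job that completes in $(r,r+1]$ is running at time $r$ with age less than $1$. There are at most $n$ running jobs of such age. Given the history, each has infinite duration independently with probability $1/2$.

At least $u_r/2$ unread entries are each the target of at most $2n/u_r$ of these jobs. Let $Y$ count the entries among them whose jobs all have infinite duration. Then $u_{r+1}\ge Y$. Moreover, $Y$ is a sum of independent indicators, each with mean at least $4^{-n/u_r}$.

Let $x_0=1$ and $x_{r+1}=16^{x_r}$. Suppose that $u_r\ge n/x_r$. Since $4x\le4^x$ for $x\ge1$,

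$$\mathbb EY\ge\frac{n\,4^{-x_r}}{2x_r}\ge\frac{2n}{x_{r+1}}.$$

By Chebyshev's inequality, $u_{r+1}<n/x_{r+1}$ has conditional probability at most $4/\mathbb EY\le2x_{r+1}/n$.

Let $r_*$ be the largest index with $x_{r_*}\le n/8$. The failure probabilities for $r<r_*$ sum to at most $4x_{r_*}/n\le1/2$. So the row takes expected time at least $r_*/2$.

Induction gives $x_r\le z_{2r+2}$, because $4z\le2^z$ for $z\ge4$. Hence $r_*=\Omega(\log^*n)$. Summing over the rows completes the proof. ∎

### F.2 Proof of Theorem 7.2

Let $J$ be the largest integer with $4J^{2J}\le n$. Then $J=\Theta(\log n/\log\log n)$, and $J\ge2$ for large $n$. Every worker has

$$\mathbb P(X=J^j)=p_j:=J^{2j}/n\qquad(j=1,\dots,J),$$

and $X=\infty$ otherwise. Note that $\sum_jp_j\le1/2$.

Fix a sufficiently large integer $N_0$, and put $T_0=N_0J^J$. Let $P_j$ have type

$$(N_j,w_j)=(T_0/J^j,\ J^{2j})$$

with a universal constant $\kappa$. By Appendix E, we may use either problem (1) or the key problem.

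Let $P_*$ be the task of solving all the $P_j$. A query addresses one component, each component of the output must be acceptable, and any restriction applies to each component separately. Our family is $P_1,\dots,P_J,P_*$.

**Step 1 (Each component is easy on $\mathcal C$).** We have $J^j\rho(J^j)\ge np_j=w_j$, so $H(w_j)\le J^j$. By (7),

$$\mathsf T(P_j,\mathcal C)\le10\kappa T_0.\tag{8}$$

**Step 2 (The combined task is hard on $\mathcal C$).** Take an algorithm for $P_*$, and draw the components independently from their hard distributions. Let $V_j$ be the total worker time spent on component $j$, so that $\sum_jV_j\le nT$.

Conditioned on the other instances, the algorithm is also an algorithm for $P_j$: it can simulate the other components' jobs internally. So (6) applies to the jobs of component $j$. We use it with $u=J^{j+1}$.

At most $V_j/J^i$ of these jobs reach age $J^i$. A job that reaches this age completes there with conditional probability at most $2p_i$. Hence

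$$\mathbb EZ(J^{j+1})\le\sum_{i\le j}\frac{2p_i}{J^i}\,\mathbb EV_j\le\frac{4J^j}n\,\mathbb EV_j.$$

Substituting this into (6) and multiplying by $J^j$ gives

$$\frac{T_0}{2\kappa}\le\frac{\mathbb ET}J+\frac{4\kappa\,\mathbb EV_j}n.$$

Summing over $j$ yields $JT_0/(2\kappa)\le(1+4\kappa)\,\mathbb ET$. Therefore

$$\mathsf T(P_*,\mathcal C)\ge\frac{JT_0}{10\kappa^2}.\tag{9}$$

**Step 3 (On a fixed cluster, combining costs a constant factor).** Let $\mathcal D$ be fixed, and put $\gamma=\max_jH_{\mathcal D}(w_j)/J^j$. By (7),

$$\gamma T_0\le4\kappa^2\max_j\mathsf T(P_j,\mathcal D).$$

Measure time in units of $\gamma$. Then $\rho_{\mathcal D}(J^j)\ge J^j$ for every $j$. Call the reciprocal of a worker's time its *speed*, and let $v$ be the largest speed. We run the minibatch algorithms from (E).

The components with $J^j\le4v$ need at most $\kappa T_0\sum_{J^j\le4v}J^j\le8\kappa vT_0$ queries in total. The fastest worker solves all of them in time $8\kappa T_0$.

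Process the other components in increasing order of $j$. Give component $j$ a set of workers that are not assigned to an earlier such component, have times at most $J^j$, and have total speed in $[J^j/4,J^j/2]$. This is possible because the earlier sets have total speed at most $J^j/2$, and every individual speed is below $J^j/4$.

In time $5J^j$, this set completes at least $4J^j\cdot J^j/4=w_j$ jobs. These components therefore run in parallel and finish within a further $5\kappa T_0$. In the original units,

$$\mathsf T(P_*,\mathcal D)\le13\kappa\gamma T_0\le52\kappa^3\max_j\mathsf T(P_j,\mathcal D).\tag{10}$$

**Step 4 (Combining the bounds).** Suppose that $\alpha$ and $\beta$ are as in the theorem. By (9), (10) and (8),

$$\frac{JT_0}{10\kappa^2}\le\beta\,\mathsf T(P_*,\mathcal D)\le52\kappa^3\,\frac\beta\alpha\,\max_j\mathsf T(P_j,\mathcal C)\le520\kappa^4\,\frac\beta\alpha\,T_0 .$$

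Thus $\beta/\alpha\ge J/(5200\kappa^6)=\Omega(\log n/\log\log n)$. ∎
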